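# A faster randomized strongly polynomial algorithm for highly unbalanced transportation problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a strongly polynomial Las Vegas algorithm for the transportation problem with $m$ supply nodes, $n\le m$ demand nodes, $k$ feasible arcs and arbitrary real data. Its expected running time is $O(k+m\log n+n^9\log^7 n)$. For $m\ge n^{10}$ this is $O(k+m\log n)$, which is linear in the size of the input if also $k\ge m\log n$. For $m\ge n^{10}$ the earlier strongly polynomial bounds, including the bound $O(m\log m(k+n\log n))$ of Kleinschmidt and Schannath, are all at least of order $mn^2\log m$.

*Keywords:* Transportation problem; Strongly polynomial algorithm; Random sampling; Multiplicative weights

## 1. Introduction

Consider a set $I=\{1,\dots,m\}$ of *rows*, a set $J=\{1,\dots,n\}$ of *columns*, where $m\ge n\ge2$, and a set $E\subseteq I\times J$ of $k$ arcs with real costs $c_{ij}$. Row $i$ has a real supply $a_i>0$ and a nonempty set $N(i)$ of adjacent columns. Column $j$ has a real demand $b_j$, and $\sum a_i=\sum b_j$. The transportation problem (TP) asks for a flow $x\ge0$ on $E$ of minimum cost with

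$$\sum_{j}x_{ij}=a_i,\quad i\in I,\tag{1.1}$$

$$\sum_{i}x_{ij}=b_j,\quad j\in J.\tag{1.2}$$

We work with an extension of TP, due to Orlin and mentioned at the end of [9]. A *pair* is an ordered pair $e=(j,l)$ of distinct columns, and $\bar e:=(l,j)$. For every pair there is an uncapacitated *column arc* from $j$ to $l$ of cost $d_e$. Condition (1.2) now prescribes the net inflow of $j$, which may have either sign.

For a *potential* $v=(v_j)_{j\in J}$ put $v(e):=v_l-v_j$. After elimination of the row variables the dual problem is

$$\max\ \sum_j b_jv_j+\sum_i a_i\min_{j\in N(i)}(c_{ij}-v_j)\quad\text{subject to } v(e)\le d_e\text{ for all pairs }e.\tag{1.3}$$

A feasible flow always exists. Every instance that we form will also have a feasible potential, so both optima are attained.

A column arc is *tight* under $v$ if $v(e)=d_e$. An arc $(i,j)\in E$ is *tight* if it attains the minimum in (1.3). For $j,l\in N(i)$ we call $\theta_i(j,l):=c_{il}-c_{ij}$ a *threshold* of the pair $(j,l)$. Thus

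$$(i,j)\text{ is tight under }v\iff v(j,l)\le\theta_i(j,l)\text{ for all }l\in N(i)\setminus\{j\}.\tag{1.4}$$

A *pseudo-solution* $(x,v)$ consists of a feasible potential $v$ and a flow $x\ge0$ which satisfies (1.1) and uses only tight arcs. The *excess* of a column is its net inflow minus its demand. The *error* is the sum of the positive excesses, which is half the sum of the absolute values of all excesses. By complementary slackness, a pseudo-solution of error zero is optimal.

Kleinschmidt and Schannath [9] refined Orlin's algorithm [11] to solve TP in time $O(m\log m(k+n\log n))$. For $m$ much larger than $n$, the best strongly polynomial bounds known to us are $O(mn^2\log^2m)$, by Tokuyama and Nakano [12], and $O(mn^2(\log m+n\log n))$, by Brenner [3].

Faster algorithms have needed further assumptions. For fixed $n$, linear time is possible, with a constant at least exponential in $n$ [14]. Tokuyama and Nakano [12] obtain expected time $O(mn)$ if $m$ exceeds a suitable power of $n$ and the ratio of the largest to the smallest supply is polynomial in $m$. The almost-linear and near-linear min-cost-flow algorithms [4,13] take integer data, and their running times depend on the size of the numbers.

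Section 2 describes a randomized algorithm "UTP" with expected running time $O(k+m\log n+n^9\log^7n)$ for arbitrary data. For $m\ge n^{10}$ it improves the strongly polynomial bounds of [3,9,12] by a factor of order at least $n\log m$, and at least $n^2$ if $k=O(m)$. For complete bipartite graphs in this range it takes linear time $O(mn)$, with no condition on the supplies. The bounds that it improves are deterministic, and they remain better when $m$ is close to $n$.

The difficulty with arbitrary supplies is that they can have $m$ different orders of magnitude, and we cannot afford a shortest path computation for each of them. We therefore treat the rows from heavy to light and *guess* a potential. As long as the guess works, a row is removed at constant cost per arc. When it fails, we solve a subproblem and learn an inequality about the optimal potentials. A reweighting rule keeps the number of failures small, whatever the costs are.

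This rule and its use are the new ingredients. Scaling goes back to Edmonds and Karp [6], and the contraction of arcs with large flow follows [9,11]. Shortest paths on the columns alone, supported by ordered thresholds, are used in [3,12], and sampling of rows is used in [12]. The analysis of our rule follows the pattern of Clarkson's reweighting [5] and of the weighted majority algorithm [10]. Searching for a point by observing violated constraints is also studied in [1].

The proofs are given in Section 3.

## 2. The strongly polynomial algorithm UTP

Arithmetic operations, comparisons and fair coin tosses have unit cost. No rounding operation on real numbers is assumed. Logarithms written $\log$ have base 2.

Given TP, we set all $d_e$ to $\Omega:=1+2n\max|c_{ij}|$. Then $v=0$ is feasible. We also replace $c_{ij}$ by $c_{ij}+\varepsilon ij$ for a symbolic infinitesimal $\varepsilon>0$. Costs and potentials then have two components, which are compared lexicographically. Any finite set of such comparisons is reproduced by a small real $\varepsilon$, so the usual facts about flows remain valid. A flow which is optimal for the new costs is optimal for the old ones.

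The thresholds of each pair are now distinct. Call a row *tied* under $v$ if it has two tight arcs. Such a row has $\theta_i(e)=v(e)$ for some $e$, and hence also for $\bar e$. Therefore

$$\text{at most } n^2/2\text{ rows are tied under any potential.}\tag{2.1}$$

Let $\sigma_v(i)$ be the smallest $j$ for which $(i,j)$ is tight. To *balance* an instance after its supplies have changed means to adjust $b_1$ so that total demand equals total supply. In the description of a procedure, $m$ and $k$ refer to the instance it is given, and $m<n$ is allowed.

We use four elementary operations.

- **Check$(P,v)$** decides whether $v$ is optimal for $P$ and, if so, finds an optimal flow. It tests the feasibility of $v$ and sends each untied row to $\sigma_v(i)$. It then tries to complete the flow on tight arcs. By (2.1) this is a maximum flow problem on $O(n^2)$ nodes. With a cubic algorithm [8] the total time is $O(k+n^6)$.
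- **Contract$(i,j)$** deletes row $i$, subtracts $a_i$ from $b_j$, and sets $d_{jl}:=\min\{d_{jl},\theta_i(j,l)\}$ for all $l\in N(i)\setminus\{j\}$.
- **Fix$(e)$** sets $d_{\bar e}:=-d_e$. This does not increase $d_{\bar e}$, since a feasible potential exists.
- **Trim$(F,v,p)$** acts on a set $F$ of rows. For each pair $(j,l)$ it considers the rows $i\in F$ with $\sigma_v(i)=j$ and $l\in N(i)$. It marks the $p$ of them with smallest $\theta_i(j,l)$, or all if there are fewer. Then it calls Contract$(i,\sigma_v(i))$ for every unmarked $i\in F$. At most $n^2p$ rows of $F$ survive. With linear-time selection [2] the time is $O(n^2+\sum_{i\in F}|N(i)|)$.

By (1.4), a feasible potential stays feasible when an arc that is tight under it is contracted.

We next describe how potentials are guessed. To *draw pivots with probability $\pi$* means to declare each row a *pivot row* independently with probability $\pi$. For each pair $e$, the sorted thresholds of the pivot rows cut the line into *cells* $(\alpha,\beta]$, the extreme cells being unbounded. Every cell initially has weight 1.

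Let $W_e$ be the total weight of the cells of $e$. The *window* $(\alpha_e,\beta_e]$ of $e$ is the highest cell which, together with the cells above it, has weight at least $W_e/(4n)$. It is recomputed whenever the weights change.

```
procedure Guess;
begin
while the lengths min{d_e, β_e} admit a negative simple cycle C do
  for all e ∈ C do double the weights of the cells above the window of e;
return a potential v with v(e) ≤ min{d_e, β_e} for all e;
end;

procedure Report(e);
begin
double the weights of the cells below the window of e;
end;
```

One doubling step for one pair is an *update*. Cycles and potentials are found by the Bellman–Ford method. We store the weights of a pair as runs of consecutive cells of equal weight. An update creates at most one new run, and the window is found by a scan of the runs followed by binary search. With $s$ pivot rows, the time for $u$ updates and $g$ calls of "Guess" is therefore

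$$O\big((u+g)n^3+(u+n)^2\log(s+2)\big),\tag{2.2}$$

apart from the initial sorting.

The algorithm has two parts. The first, "Sweep", solves any instance but spends time $O(\log (m+n))$ on each row. Let $\mu$ be the least power of two with $\mu\ge\max\{2m,n,32\}$, where $m$ is the initial number of rows in "Sweep". Let $a$ always denote the largest supply of a remaining row.

"Sweep" uses a procedure "Scale" which finds a pseudo-solution of small error. Put

$$\delta:=a/\mu^4,\qquad H:=5\log\mu,\qquad U_h:=2^h\delta,$$

and let $I'$ consist of the remaining rows with $a_i\ge\delta$. For $i\in I'$ find $z_i^0:=\lfloor a_i/\delta\rfloor$ by binary search. For $0\le h<H$ let $z_i^{h+1}$ be $z_i^h/2$, rounded up or down by an independent fair coin if necessary. Put $z_i^{H+1}:=0$. Since $z_i^0\le\mu^4$, we have $z_i^H\le1$ and

$$\xi_i^h:=z_i^h-2z_i^{h+1}\in\{-1,0,1\},\qquad 0\le h\le H.$$

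In phase $h$, excesses refer to the balanced instance with rows $I'$ and supplies $z_i^hU_h$.

```
procedure Scale;
begin
find an optimal (x, v) for the balanced instance without rows;
round each x_e < 4μ²U_H down to a multiple of U_H;
for h := H downto 0 do begin                              (phase h)
  for all i ∈ I' with ξ_i^h ≠ 0 do
    add ξ_i^h·U_h to an arc of i which carries flow,
    or to (i, σ_v(i)) if there is no such arc;
  while some column has excess ≥ U_h do
    augment by U_h from it to a column of negative excess;
  end;
for all i ∈ I' do add a_i − z_i^0·δ to an arc of i which carries flow;
end;
```

Each row outside $I'$ is regarded as sending its supply to $\sigma_v(i)$ for the final $v$; these rows are never inspected. An instance without rows is an uncapacitated min-cost-flow problem on $n$ nodes. Orlin's algorithm [11] finds an optimal flow and potential for it in time $O(n^3\log n)$.

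To *augment*, give the pair $e=(j,l)$ the smallest of the following lengths: $d_e$; the number $-d_{\bar e}$ if $x_{\bar e}>0$; and the thresholds $\theta_i(e)$ of the rows with $x_{ij}>0$. Feasibility of $v$ and tightness of the arcs in use say exactly that each length is at least $v(e)$. Dijkstra's algorithm therefore finds the distances from the starting column in time $O(n^2)$. We take these distances as the new $v$ and send $U_h$ along a shortest path. A pair of length $\theta_i(j,l)$ is traversed by moving $U_h$ from $(i,j)$ to $(i,l)$. The new $v$ is feasible and all arcs in use are tight.

For each pair $(j,l)$ we keep the thresholds of the rows with $x_{ij}>0$ in a Fibonacci heap [7]. Insertion and finding the minimum take constant time, and deletion takes amortized time $O(\log\mu)$. An augmentation changes at most $2n$ arcs of $E$, so it costs $O(n^2\log\mu)$.

Call $j$ and $l$ *linked* if $d_{jl}+d_{lj}=0$. The connected components of this relation are the *clusters*. Both arcs of a link are tight under every feasible potential. Links never disappear, because the $d_e$ only decrease and a feasible potential always exists. For its current guess $v$, "Sweep" maintains

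$$F:=\{\text{remaining rows }i: a_i\ge a/\mu\},\qquad r_C:=\sum_{j\in C}b_j-\sum_{i\in F,\ \sigma_v(i)\in C}a_i,$$

where $C$ runs through the clusters at the start of the round.

```
procedure Sweep;
begin
sort the rows by supply;
draw pivots with probability π, the largest power of two ≤ 1/(n log μ);
while rows remain do begin                                (a round)
  compute the clusters; v := Guess;
  while rows remain and Σ_C |r_C| ≤ a do
    Contract(i, σ_v(i)) for a row i with a_i = a;
  if rows remain then begin                 (v, a and F now stay fixed)
    Δ := 2a/μ³; x := the flow found by Scale;
    for all pairs e with x_e > Δ do Fix(e);
    for all i ∈ F do begin
      choose l(i) with x_{i,l(i)} > Δ, if possible with l(i) ≠ σ_v(i);
      Contract(i, l(i));
      end;
    if l(i) ≠ σ_v(i) for some i ∈ F then begin
      choose one such i; e := (l(i), σ_v(i));
      if θ_i(e) ≤ α_e then Report(e);
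      end;
    end;
  end;
return an optimal potential of the remaining instance;
end;
```

The second part avoids sorting when $\log m$ is much larger than $\log n$. Let $\nu$ be the least power of two with $\nu\ge\max\{n,\nu_0\}$, where $\nu_0$ is a sufficiently large absolute constant. If $m<\nu^{62}$ we use "Sweep". This exponent affects only the constant factor in the final bound. Otherwise put

$$R:=\nu^6,\qquad \rho:=\nu^{-12},\qquad q:=\lceil\rho m\rceil.$$

By repeated median finding, split the rows into *blocks* $B_1,\dots,B_R$ whose sizes differ by at most one, so that no supply exceeds a supply in an earlier block. This takes time $O(m\log\nu)$.

At step $t$ below, the current instance $P$ has the rows of $B_t,\dots,B_R$ and a set $L$ of survivors from earlier blocks. The rows of $B_{t+1},\dots,B_R$ are called *later* rows. Given a sample $S$, we obtain $P_t$ from $P$ by deleting the later rows outside $S$, dividing the supplies of the later rows in $S$ by $\rho$, and balancing.

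```
algorithm UTP(P_0);
if m < ν^62 then return Sweep(P_0);
form the blocks;
repeat                                                    (an attempt)
  P := P_0; L := ∅;
  form S by taking each row independently with probability ρ;
  draw pivots with probability π, the power of two in [ν/q, 2ν/q);
  for t := 1 to R do begin
    v° := Guess;
    P'_t := the result of Trim(B_t, v°, 4nq) on a copy of P_t;
    v := UTP(P'_t);
    if not Check(P_t, v) then begin
      v := UTP(P_t);
      find a pair e = (l, j) such that more than q rows i ∈ B_t
        are untied under v and have σ_v(i) = l and θ_i(e) ≤ α_e;
      Report(e);
      end;
    apply Trim(L ∪ B_t, v, 2q) to P; L := the marked rows;
    end;
until Check(P_0, v);
return v;
```

Each recursive call has its own pivots and weights. An attempt is abandoned, and a new one begun, in any of four cases: $|S|>10q$; there are more than $\nu^{14}$ pivot rows; the number of updates exceeds $\nu^4$; or the required pair $e$ does not exist.

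Every call of "Trim" uses a feasible potential, so all instances formed in an attempt have one. After the outermost call, "Check" supplies the optimal flow.

## 3. Complexity and correctness

**Theorem.** *For arbitrary real data and $m\ge n\ge2$, the algorithm UTP finds an optimal solution of TP, or shows that TP is infeasible, in expected time*

$$O(k+m\log n+n^9\log^7n).$$

*The answer is always correct. The flow is integral if the supplies and demands are integral. For rational data all numbers computed have polynomial size.*

The first three lemmas justify the contractions.

**Lemma 1.** *Let $(x,v)$ be a pseudo-solution of error at most $\Delta$, and let $w$ be an optimal potential. Then every column arc with $x_e>\Delta$ is tight under $w$. For each column $j$, the arcs $(i,j)\in E$ which are not tight under $w$ carry total flow at most $\Delta$ in $x$.*

**Proof.** Let $x'$ be an optimal flow. Decompose $x'-x$ into simple cycles and simple paths which agree with it in sign on every arc. The paths lead from positive to negative excesses and have total value at most $\Delta$.

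A cycle traverses an arc backwards only if that arc carries flow in $x$, and hence is tight under $v$. So every cycle has nonnegative cost. The feasible flow $x^*$ obtained by adding only the paths to $x$ is therefore optimal, and it vanishes on all arcs which are not tight under $w$.

A simple path uses a column arc at most once. It decreases $x_{ij}$ only when it leaves $j$, which it does at most once. Both claims follow. □

**Lemma 2.** *Let $P'$ arise from $P$ by contracting or fixing the arcs of a set $A$. Suppose that all arcs of $A$ are tight under some optimal potential of $P$. Then the optimal potentials of $P'$ are exactly those optimal potentials of $P$ under which all arcs of $A$ are tight.*

**Proof.** By (1.4), a potential is feasible for $P'$ if and only if it is feasible for $P$ and makes $A$ tight. On these potentials the two objective functions (1.3) differ by the constant $\sum_{(i,j)\in A\cap E}a_ic_{ij}$. □

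Call an arc *safe* if it is tight under all optimal potentials. Contracting or fixing safe arcs does not change the set of optimal potentials. By Lemma 1, an arc whose flow in a pseudo-solution exceeds the error is safe.

**Lemma 3.** *Let $v,w$ be potentials. Suppose that for each $j$ there are at most $p$ rows $i\in F$ such that $\sigma_v(i)=j$ and $(i,j)$ is not tight under $w$. Then all arcs contracted by* Trim$(F,v,p)$ *are tight under $w$.*

**Proof.** Suppose that a contracted arc $(i,j)$ is not tight under $w$. Then $\theta_i(j,l)<w(j,l)$ for some $l$. As $i$ is unmarked, $p$ other rows were marked for $(j,l)$, and their thresholds are smaller still. This gives $p+1$ rows of the kind described. □

The next lemma is the key to the algorithm. A negative cycle shows that one of the guessed bounds $\beta_e$ is wrong, but not which one. Doubling on the whole cycle is affordable because so little weight lies above each window.

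**Lemma 4.** *Let there be $s$ pivot rows. Suppose that some potential $w$ is feasible at every call of "Guess" and satisfies $w(e)\le\alpha_e$ at every call* Report$(e)$. *Then there are at most $8n^3\ln(s+1)$ updates.*

**Proof.** Let $\omega_e$ be the weight of the cell of $e$ containing $w(e)$, and put

$$\Phi:=\sum_e\ln(W_e/\omega_e).$$

Always $\Phi\ge0$, and initially $\Phi\le n^2\ln(s+1)$.

Let $C$ be a negative cycle in "Guess". Since $\sum_{e\in C}w(e)=0$, some $e\in C$ has $w(e)>\min\{d_e,\beta_e\}$. Feasibility of $w$ gives $w(e)>\beta_e$, so $\omega_e$ is doubled. Each $W_f$ with $f\in C$ grows by a factor of at most $1+1/(4n)$, and no weight decreases. Thus these at most $n$ updates decrease $\Phi$ by at least $\ln2-1/4>1/8$.

A call Report$(e)$ doubles $\omega_e$ and multiplies $W_e$ by at most $2-1/(4n)$. It decreases $\Phi$ by at least $1/(8n)$. In both cases $\Phi$ drops by at least $1/(8n)$ per update. □

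We need two standard sampling estimates. The second holds for all potentials at once, so it applies to potentials which depend on the sample.

**Lemma 5.** (a) *If pivots are drawn with probability $\pi$ and $q$ is a positive integer, then the probability that some cell contains more than $2q$ thresholds of its pair is at most $n^2(m/q)\exp(-\pi q)$.*

(b) *For $m'$ rows $i$, let $\xi_i\in[-1,1]$ be independent random variables of mean zero. Then*

$$D:=\max_v\sum_j\Big|\sum_{i:\ \sigma_v(i)=j}\xi_i\Big|\quad\text{satisfies}\quad \mathbb E D\le\sqrt{2m'n\ln(2m'n^2+2)}.$$

**Proof.** (a) Cut the sorted thresholds of each pair into groups of $q$, ignoring a remainder. A cell with more than $2q$ thresholds contains a whole group without a pivot row. There are at most $n^2m/q$ groups, and each has this property with probability $(1-\pi)^q$.

(b) The map $\sigma_v$ is determined by the position of $v$ relative to the at most $m'n^2/2$ hyperplanes $v(e)=\theta_i(e)$. An arrangement of $h$ hyperplanes in $\mathbb R^n$ has at most $\sum_{r\le n}2^r\binom hr\le(2h+1)^n$ faces. Allowing a sign for each column, we see that $D$ is the maximum of at most $M:=(2m'n^2+2)^n$ fixed sums $\sum\pm\xi_i$.

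Each such sum $Y$ has $\mathbb E\exp(\lambda Y)\le\exp(\lambda^2m'/2)$. By Jensen's inequality, $\mathbb ED\le(\ln M)/\lambda+\lambda m'/2$ for all $\lambda>0$. Minimizing over $\lambda$ gives the claim. □

**Lemma 6.** *"Scale" finds a pseudo-solution of error at most $2a/\mu^3$. If $I'$ has $m'$ rows with $k'$ arcs, its expected time is $O(k'+m'\log\mu+n^5\log^4\mu)$.*

**Proof.** Consider the sum of $\lfloor\text{excess}/U_h\rfloor$ over the columns of positive excess. Each augmentation decreases it by one. So the number of augmentations in phase $h$ is at most the error before the first of them, divided by $U_h$.

In phase $H$ this quotient is at most $n^2+\sum_iz_i^H$. Here $\sum_i z_i^H\le m'$, and $\mathbb E\sum_iz_i^H\le m'/\mu\le1$.

Let $h<H$. The preceding phase leaves error at most $2nU_h$. Let $\lambda_jU_h$ be the change of the inflow of $j$ caused by the $\xi_i^h$. Balancing changes $b_1$ by $U_h\sum_j\lambda_j$, so the error grows by at most $U_h\sum_j|\lambda_j|$. An untied row makes its change at $\sigma_v(i)$. Hence (2.1) gives

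$$\sum_j|\lambda_j|\le\min\{m',D_h+n^2\},$$

where $D_h$ is the quantity $D$ of Lemma 5 for the $\xi_i^h$. Given all $z_i^h$, these variables are independent and have mean zero. Every phase therefore has $O(n^2+\sqrt{m'n\log\mu})$ augmentations in expectation.

We check that no flow becomes negative. In every run, the total amount augmented is at most

$$(n^2+m)U_H+\sum_{h<H}(2n+m)U_h\le2\mu^2U_H.$$

So a column arc which was not rounded always retains flow at least $U_H$. All other flows are multiples of $U_h$ in phase $h$, so every augmentation can be carried out. At the start of a phase a positive flow on $E$ is at least $2U_h$, and it stays positive when $\xi_i^hU_h$ is added.

In particular, outside augmentations a row is scanned and entered into heaps only once, when it first receives flow. The expected time is thus

$$O\big(k'+m'\log\mu+n^2\log^2\mu\,(n^2+\sqrt{m'n\log\mu})\big).$$

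This gives the stated bound, because $n^{5/2}\sqrt{m'}\log^{5/2}\mu\le m'\log\mu+n^5\log^4\mu$.

Phase 0 leaves error at most $n\delta$. Restoring the true supplies and the true $b_1$ adds at most $m\delta$. The sum is at most $2\mu\delta=2a/\mu^3$. □

**Lemma 7.** *"Sweep" returns an optimal potential in expected time $O(k+m\log\mu+n^9\log^7\mu)$.*

**Proof.** We first show that only safe arcs are contracted or fixed.

Suppose that $\sum_C|r_C|\le a$. Send every row to $\sigma_v(i)$, and use the links to collect the excess of each cluster in one of its columns. The rows outside $F$ have total supply at most $ma/\mu\le a/2$. We obtain a pseudo-solution of error at most $\frac12(a+a/2)<a$. Hence the arc contracted in the inner loop, which carries flow $a$, is safe.

After "Scale", all arcs with flow greater than $\Delta$ are safe by Lemma 6. Each $i\in F$ has such an arc, since $a_i/n\ge a/\mu^2>\Delta$. So the set of optimal potentials never changes.

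Fix an optimal potential $w$. When Report$(e)$ is called, $(i,l(i))$ is tight under $w$, and so $w(e)\le\theta_i(e)\le\alpha_e$. By Lemma 4 there are at most $Z:=8n^3\ln\mu$ updates.

Next we count the rounds. All but possibly the last call "Scale". We claim that in such a round one of the following happens:

(i) a pair joining two different clusters is fixed;

(ii) $l(i)\ne\sigma_v(i)$ for some $i\in F$.

Suppose that neither happens. Then $x$ is at most $\Delta$ on every column arc between different clusters, and on every arc $(i,l)$ with $i\in F$ and $l\ne\sigma_v(i)$. The numbers $r_C$ are accounted for by the excesses of $x$, the rows outside $F$, and the flows on these arcs, each of which affects at most two clusters. Thus, when "Scale" was called,

$$\sum_C|r_C|\le2\Delta+a/2+2n^2\Delta+2mn\Delta\le a/2+4\mu^2\Delta<a.$$

This contradicts the termination of the inner loop.

Case (i) merges clusters, so it occurs at most $n-1$ times. In case (ii), the chosen row $i$ and the pair $e=(l(i),\sigma_v(i))$ satisfy

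$$\theta_i(e)\le v(e)\le\beta_e,$$

because $(i,\sigma_v(i))$ is tight under $v$. So either Report$(e)$ is called, or a row with a threshold in the current window of $e$ is deleted.

Let $G$ be the largest number of thresholds in a cell. Over all pairs, at most $n^2+Z$ cells ever serve as windows. The number of rounds is therefore at most

$$n+Z+G(n^2+Z).$$

Lemma 5(a) with $q=\lceil5\ln\mu/\pi\rceil$, together with $G\le m$, gives $\mathbb EG=O(n\log^2\mu)$. The expected number of rounds is $O(n^4\log^3\mu)$.

It remains to add up the work. Sorting the rows costs $O(m\log\mu)$. The expected number of thresholds of pivot rows is at most $\pi nk\le k/\log\mu$, so they are sorted in expected time $O(k)$.

A row which enters $F$ is contracted in the same round. Hence the values $\sigma_v(i)$, the contractions, and the maintenance of $F$ and $\sum_C|r_C|$ take time $O(k)$ in all, plus $O(n^2)$ per round.

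Between two calls of "Scale", $a$ decreases by a factor of at least $\mu$. So a row belongs to $I'$ in at most five calls. By Lemma 6, applied conditionally on the past, all calls together take expected time

$$O(k+m\log\mu+n^4\log^3\mu\cdot n^5\log^4\mu).$$

This also covers (2.2). □

We turn to the case $m\ge\nu^{62}$. Let $\tau_t$ be the smallest supply in $B_t$, and let $\chi_i$ be the indicator of $i\in S$. Let $D_t$ be the quantity $D$ of Lemma 5 for the variables

$$\xi_i:=(a_i/\tau_t)(\chi_i-\rho),\qquad i\in B_{t+1}\cup\dots\cup B_R.$$

Call an attempt *lucky* if the following hold:

(1) $|S|\le10q$, and there are at most $\nu^{14}$ pivot rows;

(2) every cell contains at most $2q$ thresholds;

(3) $D_t\le\rho q/2$ for all $t$.

**Lemma 8.** *An attempt is lucky with probability at least $1/2$.*

**Proof.** By Markov's inequality, (1) fails with probability at most $1/10+2/\nu$. By Lemma 5(a), (2) fails with probability at most $\nu^{14}\exp(-\nu)$. We have $\rho q\ge m/\nu^{24}$ and $m\ge\nu^{62}$. So by Lemma 5(b) and Markov's inequality, (3) fails with probability at most

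$$\nu^6\cdot\frac{2\nu^{24}}m\sqrt{2m\nu\ln(2m\nu^2+2)}=O\big(\sqrt{(\log\nu)/\nu}\big).$$

The sum is less than $1/2$ if $\nu_0$ is large enough. □

**Lemma 9.** *A lucky attempt is not abandoned, and it ends with an optimal potential of $P_0$.*

**Proof.** We show by induction on $t$ that $P$ has the same optimal potentials as $P_0$, and that each of them satisfies the hypothesis of Lemma 4. The number of updates then stays below $8n^3\ln(\nu^{14}+1)\le\nu^4$.

Let $v$ be the optimal potential of $P_t$ obtained in step $t$, and let $x$ be an optimal flow of $P_t$. Define a flow $\tilde x$ for $P$ which agrees with $x$ on the column arcs and on the rows of $L\cup B_t$, and which sends each later row to $\sigma_v(i)$. By (3) and (2.1), the absolute changes of the inflows from $x$ to $\tilde x$ sum to at most

$$(\tau_t/\rho)(D_t+n^2)\le q\tau_t.$$

The two values of $b_1$ differ by at most the same amount. Hence $(\tilde x,v)$ is a pseudo-solution of $P$ of error at most $q\tau_t$. All rows of $L\cup B_t$ have supply at least $\tau_t$, so Lemma 1 gives the following fact.

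$(*)$ *For each optimal potential $w$ of $P$ and each column $l$, there are at most $q$ rows $i\in L\cup B_t$, untied under $v$, such that $\sigma_v(i)=l$ and $(i,l)$ is not tight under $w$.*

Suppose that the check in step $t$ failed. Then some arc contracted in forming $P'_t$ is not tight under $v$. Otherwise, by Lemma 2, every optimal potential of $P'_t$ would be optimal for $P_t$.

By Lemma 3 there are a column $j$ and more than $4nq$ rows $i\in B_t$ such that $\sigma_{v^\circ}(i)=j$ and $(i,j)$ is not tight under $v$. More than $4q$ of these rows have the same value $\sigma_v(i)=l$, and $l\ne j$. Put $e:=(l,j)$. Since $(i,j)$ is tight under $v^\circ$, all these rows satisfy

$$\theta_i(e)\le v^\circ(e)\le\beta_e.$$

By (2), at most $2q$ of them have $\theta_i(e)>\alpha_e$. At most $n^2\le q$ of them are tied under $v$. More than $q$ rows are left, so the pair sought by the algorithm exists.

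Now let $e=(l,j)$ be whichever pair the algorithm finds, and let $w$ be optimal for $P$. By $(*)$, one of the more than $q$ rows belonging to this pair has $(i,l)$ tight under $w$. Thus $w(e)\le\theta_i(e)\le\alpha_e$, as Lemma 4 requires.

Whether or not the check failed, $(*)$ and (2.1) show that Lemma 3 applies to $L\cup B_t$ with $p=2q$ and every optimal $w$. So the call of "Trim" on $P$ contracts only safe arcs. This completes the induction.

In step $R$ there are no later rows, so $P_R=P$. The last $v$ is therefore optimal for $P_0$. □

**Proof of the Theorem.** Every potential returned is optimal, by Lemma 7 or by the final check. Note that $\nu=O(n)$. If $m<\nu^{62}$, then $\log\mu=O(\log n)$, and Lemma 7 gives the time bound.

Let $m\ge\nu^{62}$, and consider any attempt, lucky or not. Each $P'_t$ has at most

$$2n^2q+10q+4n^3q\le m/\nu^8$$

rows. In particular $|L|+|S|\le m/\nu^8$, and each $P_t$ has at most $2m/\nu^6$ rows. Every recursive call on a $P_t$ is followed by an update or ends the attempt, so there are at most $\nu^4+1$ such calls. The attempt thus makes at most $2\nu^6$ recursive calls, with at most $4m/\nu^2$ rows in total.

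Apart from these calls and from guessing, step $t$ takes time

$$O\Big(\sum_{i\in B_t}|N(i)|+n(|L|+|S|)+n^6\Big),$$

which sums to $O(k)$. Drawing the samples takes expected time $O(m)$. Sorting the pivots and the work in (2.2) take time $O(\nu^{17})=O(m)$. Including the formation of the blocks, an attempt has expected nonrecursive cost at most $C_1(k+m\log\nu)\le2C_1\nu m$, for an absolute constant $C_1$.

We claim that the expected time for every instance with $m$ rows is at most $C(\nu m+\nu^{10})$, for a large absolute constant $C$. For $m<\nu^{62}$ this follows from Lemma 7. For larger $m$, by induction, the recursive calls of an attempt have expected cost at most

$$C(4m/\nu+2\nu^{16})\le5Cm/\nu.$$

Attempts are independent, and by Lemmas 8 and 9 each succeeds with probability at least $1/2$. The expected total is at most

$$2C_1(k+m\log\nu)+10Cm/\nu.\tag{3.1}$$

For $C\ge8C_1$ this is at most $C\nu m$, which proves the claim. Moreover, (3.1) is $O(k+m\log n)$, as required.

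The last call of "Check" gives an optimal flow $x$ of the extended problem. It is integral for integral supplies and demands, as it comes from a maximum flow computation with integral capacities. If $x$ uses no column arc, it solves TP.

If $x$ uses a column arc, then TP is infeasible. Indeed, let $x'$ be feasible for TP, and decompose $x'-x$ into simple cycles agreeing with it in sign. One of them traverses a column arc backwards and none forwards. It has at most $2n$ arcs of $E$, so its cost is negative by the choice of $\Omega$. This contradicts the optimality of $x$.

Finally, consider the size of the numbers, with $m$ now the number of input rows. Every $d_e$ is a threshold or $\pm\Omega$. One level of recursion multiplies supplies by at most $\nu^{12}$ and divides the number of rows by at least $\nu^5$. Hence all supplies and demands that occur are combinations of the input supplies and demands with dyadic coefficients of $O(\log m)$ bits. Flows and potentials arise from these data by strongly polynomial subroutines and polynomially many additions. A cell weight is doubled only polynomially often. For rational input all numbers therefore have polynomial size. □

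**Remark.** The proof applies to every instance of the extended problem whose column arcs form no negative cycle. It also covers min-cost flow on $n$ nodes with $m$ arcs of finite capacity, parallel arcs being allowed. An arc from $j$ to $l$ with capacity $u>0$ and cost $c$ becomes a row of supply $u$, joined to $j$ at cost 0 and to $l$ at cost $c$, and $b_j$ is increased by $u$. Thus flows with convex piecewise linear arc costs, given by $m$ pieces of finite length in total, can be optimized in expected time $O(m\log n+n^9\log^7n)$.
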